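\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\va}{{\mathbf a}}
\newcommand{\vb}{{\mathbf b}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\vh}{{\mathbf h}}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vq}{{\mathbf q}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\mux}{\mu_\x}
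\newcommand{\muy}{\mu_\y}
\newcommand{\kx}{\kappa_\x}
\newcommand{\ky}{\kappa_\y}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\gap}{gap}

\title{\bf A Short Proof of the Accelerated Rate\\ for Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LJJ} proved that a smooth strongly-convex-strongly-concave minimax problem over compact convex sets can be solved to duality gap $\epsilon$ with $\tilde O(\sqrt{\kx\ky})$ gradient evaluations, where $\kx$ and $\ky$ are the two condition numbers. This paper gives a short, self-contained proof of that bound by means of a single-loop algorithm. The algorithm keeps a quadratic upper model and a quadratic lower model of the objective and averages them at two different rates. The difference between their optimal values dominates the duality gap, and one calculation shows that each iteration multiplies it by at most $1-1/(2\sqrt{\kx\ky})$. The resulting bound has explicit constants and one logarithmic factor in place of three.
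\end{abstract}

\section{Introduction}
Given nonempty compact convex sets $\X\subseteq\R^m$ and $\Y\subseteq\R^n$, consider the problem
\begin{equation}\label{eq:problem}
\min_{\x\in\X}\max_{\y\in\Y}\ f(\x,\y),
\end{equation}
in which $f$ is $\ell$-smooth, $\mux$-strongly convex in $\x$ and $\muy$-strongly concave in $\y$. An algorithm may evaluate $\nabla f$ and project onto $\X$ and $\Y$. Its cost is the number of gradient evaluations, which depends on the condition numbers $\kx=\ell/\mux$ and $\ky=\ell/\muy$.

Methods for strongly monotone variational inequalities solve \eqref{eq:problem} at cost $\tilde O(\kx+\ky)$~\citep{NS}, whereas the lower bound is $\tilde\Omega(\sqrt{\kx\ky})$~\citep{Ibrahim,ZHZ}. The main theorem of \citet[Theorem~5.1 in the arXiv version]{LJJ} shows that the lower bound is essentially attained. If $D$ is the diameter of $\X\times\Y$, a point with duality gap at most $\epsilon$ can be found at cost
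\begin{equation}\label{eq:LJJ}
O\left(\sqrt{\kx\ky}\,\log^3\left(\frac{(\kx+\ky)\ell D^2}{\epsilon}\right)\right).
\end{equation}
Their proof follows the errors through three nested accelerated loops. The later proofs that we know either retain an inner solver, or treat the unconstrained problem with an elaborate Lyapunov function. This suggests a question:
\begin{center}
\textbf{Does the $\sqrt{\kx\ky}$ rate follow from one elementary contraction inequality?}
\end{center}
We show that it does. Under the assumptions of \citet{LJJ}, with the same oracle and the same optimality criterion, Theorem~\ref{thm:main} bounds the cost by
\[
4\sqrt{\kx\ky}\,\log\left(\frac{2\ell D^2}{\epsilon}\right)+4 .
\]
This implies \eqref{eq:LJJ}. The simplification comes from a change of algorithm: we reprove their complexity bound and do not reanalyze their method \textsc{Minimax-APPA}.

The proof has one potential function, which is itself an upper bound on the duality gap. It uses only the definitions, the optimality condition for a projection, and the Cauchy--Schwarz and Young inequalities. There are no inner tolerances, restarts or conjugate functions, and no regularity of $\max_\y f(\cdot,\y)$ or of best responses is needed. The saddle point does not appear in the argument, so neither does the minimax theorem. Table~\ref{tab:compare} compares the result with earlier ones, and Appendices~\ref{app:components} and~\ref{app:main} contain the complete proof.

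\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Upper bounds for general smooth strongly-convex-strongly-concave problems. Scale parameters are omitted. Each bound refers to the accuracy measure of its source; \citet{KG} and \citet{ZX} use the squared distance to the saddle point.}
\label{tab:compare}
\medskip
\small
\begin{tabular}{|c|c|c|c|}\hline
\textbf{References} & \textbf{Single Loop} & \textbf{Constraints} & \textbf{Gradient Complexity}\\ \hline
\citet{NS} & yes & yes & $\tilde O(\kx+\ky)$\\ \hline
\citet{LJJ} & no & yes & $O(\sqrt{\kx\ky}\log^3((\kx+\ky)/\epsilon))$\\ \hline
\citet{WL} & no & yes & $\tilde O(\sqrt{\kx\ky})$\\ \hline
\citet{KG} & no & yes & $O(\sqrt{\kx\ky}\log(1/\epsilon))$\\ \hline
\citet{LL} & no & yes & $\tilde O(\sqrt{\kx\ky})$\\ \hline
\citet{ZX} & yes & no & $O(\sqrt{\kx\ky}\log(2\kx\ky/\epsilon))$\\ \hline
\textbf{This paper} (Theorem~\ref{thm:main}) & yes & yes & $O(\sqrt{\kx\ky}\log(1/\epsilon))$\\ \hline
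\end{tabular}
\end{table}

\section{Related work}
Most proofs of the $\sqrt{\kx\ky}$ rate wrap an accelerated proximal point method around an inner solver. After \citet{LJJ}, this approach was developed by \citet{WL}, \citet{Yang} and \citet{RECAPP}. \citet{LL} gave a version whose inner solver is a regularized extragradient method. The order $\sqrt{\kx\ky}\log(1/\epsilon)$ is due to \citet{KG}, who combine a reformulation by partial conjugation, an inexact accelerated proximal method, and an anchored method for monotone inclusions. \citet{Podlipnova} use a recursion of accelerated proximal steps to obtain sharp bounds in terms of blockwise smoothness constants, a finer question that we do not address. Each of these proofs needs an analysis of the outer method, an analysis of the inner method, and an accuracy condition that links them.

For unconstrained problems, \citet{ZX} reached the accelerated rate in a single loop. They add momentum to the extragradient method in the variable with weaker curvature, and our algorithm shares this design. Their Lyapunov function has five terms, including a function value and a cross term of indefinite sign. They prove that it is coercive, bound the mismatch between predictor and corrector, and derive descent through a sequence of Young inequalities. The argument uses that $\nabla f$ vanishes at the saddle point, which can fail in \eqref{eq:problem}. A projected single-loop extragradient method for nonconvex-concave problems was given by \citet{ZXS}.

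The closest ancestor of our proof is that of \citet{NS}, who extend dual extrapolation~\citep{Nesterov07} to strongly monotone operators by averaging quadratic models with one sequence of weights. When $\mux=\muy$, our potential is essentially theirs and our algorithm is a variant of theirs. The other ingredients are also borrowed. Using a preliminary gradient to predict the next one goes back to \citet{Korpelevich} and \citet{Nemirovski}. Querying between an average and the minimizer of a lower model is the mechanism of estimate sequences~\citep{Nesterov18}. \citet{Thekumparampil} applied such acceleration to one player of a minimax problem, with inner loops, and a query weight that differs from the averaging weight appears in \citet{Defazio}. Tracking an upper and a lower bound together is the viewpoint of \citet{Nesterov05} and \citet{DO}.

The step that we have not seen elsewhere is to average the models of the two players at different rates, and to absorb the function value that then fails to cancel into the old upper model. This is inequality~\eqref{eq:key} below.

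\section{Preliminaries}
This section fixes the notation and assumptions and records one fact about quadratics.

\paragraph{Notation.} Norms are Euclidean, and $\proj_\K$ is the projection onto a closed convex set $\K$. We write $\Z=\X\times\Y$, and $\vg=(\vg_\x,\vg_\y)$ for the two blocks of a vector in $\R^m\times\R^n$. The diameters of $\X$ and $\Y$ are $D_\x$ and $D_\y$, so that $D^2=D_\x^2+D_\y^2$. The symbols $\tilde O$ and $\tilde\Omega$ suppress logarithmic factors.

\subsection{Minimax optimization}
Let $f$ be differentiable. Every point $\z=(\x,\y)\in\Z$ determines two quadratic models,
\begin{align*}
L_\z(\x') &= f(\z)+\nabla_\x f(\z)^\top(\x'-\x)+\frac{\mux}{2}\|\x'-\x\|^2,\\
U_\z(\y') &= f(\z)+\nabla_\y f(\z)^\top(\y'-\y)-\frac{\muy}{2}\|\y'-\y\|^2.
\end{align*}

\begin{definition}\label{def:class}
The function $f$ is \textbf{$\ell$-smooth} if $\nabla f$ is $\ell$-Lipschitz on $\Z$. It is \textbf{$\mux$-strongly-convex-$\muy$-strongly-concave} if, for every $\z=(\x,\y)\in\Z$,
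\begin{equation}\label{eq:models}
L_\z\le f(\cdot,\y)\ \text{ on }\X,\qquad U_\z\ge f(\x,\cdot)\ \text{ on }\Y.
\end{equation}
\end{definition}
In particular, $f$ is then convex in $\x$ and concave in $\y$ on $\Z$. Unless stated otherwise, both properties are assumed, with $0<\mux,\muy\le\ell$. No condition is imposed outside $\Z$.

\begin{definition}
A point $(\bar\x,\bar\y)\in\Z$ is an \textbf{$\epsilon$-saddle point} if
\[
\gap(\bar\x,\bar\y):=\max_{\y\in\Y}f(\bar\x,\y)-\min_{\x\in\X}f(\x,\bar\y)\le\epsilon .
\]
\end{definition}
Replacing $f$ by $(\y,\x)\mapsto-f(\x,\y)$ exchanges the two moduli and preserves both the smoothness constant and the gap. We may therefore assume that $\mux\le\muy$.

\subsection{Minimizing a quadratic}
Let $\phi$ be a quadratic with Hessian $cI$, where $c>0$, and let $\va$ minimize $\phi$ over a closed convex set $\K$. For each $\vb\in\K$ we have $\nabla\phi(\va)^\top(\vb-\va)\ge0$, and hence
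\begin{equation}\label{eq:growth}
\phi(\vb)\ \ge\ \phi(\va)+\frac c2\|\vb-\va\|^2 .
\end{equation}
By Young's inequality, it follows that for every vector $\ve$,
\begin{equation}\label{eq:perturb}
\phi(\vb)+\ve^\top(\vb-\va)\ \ge\ \phi(\va)-\frac{\|\ve\|^2}{2c}.
\end{equation}

\section{Algorithm Components}
The method has two components: a certificate that bounds the duality gap, and a step that improves any given certificate. The proofs for this section are in Appendix~\ref{app:components}.

\subsection{Quadratic Certificates}
\begin{definition}\label{def:cert}
A \textbf{certificate} $(\bar\x,\bar\y,L,U)$ consists of a point $(\bar\x,\bar\y)\in\Z$ and quadratics $L$ and $U$, with Hessians $\mux I$ and $-\muy I$, such that
\[
L\le f(\cdot,\bar\y)\ \text{ on }\X,\qquad U\ge f(\bar\x,\cdot)\ \text{ on }\Y .
\]
Its \textbf{width} is $G=\max_\Y U-\min_\X L$.
\end{definition}
The definition gives $\gap(\bar\x,\bar\y)\le G$. One projected gradient step supplies a first certificate.

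\begin{lemma}\label{lem:init}
Let $F=(\nabla_\x f,-\nabla_\y f)$, let $\z_0\in\Z$, and set $\bar\z=(\bar\x,\bar\y)=\proj_\Z(\z_0-F(\z_0)/\ell)$. Then $(\bar\x,\bar\y,L_{\bar\z},U_{\bar\z})$ is a certificate of width at most $2\ell D^2$.
\end{lemma}

\subsection{Averaging at Two Rates}
Algorithm~\ref{alg:refine} selects a point $\z$ and mixes its two models into the certificate. The upper model receives weight $\beta$ and the lower model receives weight $\alpha$, where
\begin{equation}\label{eq:params}
\theta=\sqrt{\frac{\mux}{\muy}},\qquad \beta=\frac{\muy}{\ell+\muy},\qquad \alpha=\theta\beta .
\end{equation}
Note that $0<\theta\le1$ and $0<\alpha\le\beta<1$.

\begin{algorithm}[ht]
\caption{$\textsc{Refine}(\bar\x,\bar\y,L,U)$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE $\tilde\vv\leftarrow\argmin_\X L$ \ and \ $\tilde\y\leftarrow\argmax_\Y U$. \label{line:opt}
\STATE $\tilde\z\leftarrow((1-\theta)\bar\x+\theta\tilde\vv,\ \tilde\y)$ \ and \ $\vh\leftarrow\nabla f(\tilde\z)$.
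\STATE $\vv\leftarrow\argmin_{\x'\in\X}\{(1-\alpha)L(\x')+\alpha\vh_\x^\top\x'\}$ \ and \ $\y\leftarrow\argmax_{\y'\in\Y}\{(1-\beta)U(\y')+\beta\vh_\y^\top\y'\}$. \label{line:predict}
\STATE $\x\leftarrow(1-\theta)\bar\x+\theta\vv$ \ and \ $\z\leftarrow(\x,\y)$. \label{line:couple}
\STATE $L^+\leftarrow(1-\alpha)L+\alpha L_\z$ \ and \ $\bar\y^+\leftarrow(1-\alpha)\bar\y+\alpha\y$.
\STATE $U^+\leftarrow(1-\beta)U+\beta U_\z$ \ and \ $\bar\x^+\leftarrow(1-\beta)\bar\x+\beta\x$.
\STATE \textbf{Output:} $(\bar\x^+,\bar\y^+,L^+,U^+)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:refine}
Given a certificate of width $G$, Algorithm~\ref{alg:refine} returns a certificate of width $G^+\le(1-\alpha)G$.
\end{theorem}

The parameters can be understood as follows. Line~\ref{line:predict} predicts the optimizers of the new models, using $\vh$ in place of the unknown $\nabla f(\z)$. With equal weights, the value $f(\z)$ would cancel from $U^+-L^+$. With unequal weights, $(\beta-\alpha)f(\z)$ is left over, and taking $\theta=\alpha/\beta$ in Line~\ref{line:couple} allows the old upper model to absorb it. The same line scales the displacement $\vv-\tilde\vv$ by $\theta$ before it affects the gradient. Since $\mux=\theta^2\muy$, the prediction error in both variables is then controlled by the larger modulus $\muy$. This permits $\beta$ of order $1/\ky$, and so $\alpha$ of order $1/\sqrt{\kx\ky}$.

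\section{Accelerating Convex-Concave Optimization}
We now iterate the step above to obtain the main theorem, and then drop strong concavity by regularization. The proofs for this section are in Appendix~\ref{app:cc}.

\subsection{Strongly-convex-strongly-concave setting}
Algorithm~\ref{alg:main}, named for two-rate averaging, starts from the certificate of Lemma~\ref{lem:init} and applies \textsc{Refine} $T$ times. It stores $L$ and $U$ through their unconstrained optimizers $\vp$ and $\vq$, so it needs only gradients and projections.

\begin{algorithm}[ht]
\caption{$\textsc{Minimax-TRA}(f,\z_0,\ell,\mux,\muy,T)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\z_0\in\Z$, constants $\mux\le\muy\le\ell$ (exchange the players if necessary), and $T\ge0$.
\STATE \textbf{Initialize:} take $\theta,\beta,\alpha$ from \eqref{eq:params} and set $(\bar\x,\bar\y)\leftarrow\proj_\Z(\z_0-F(\z_0)/\ell)$.
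\STATE $\vp\leftarrow\bar\x-\nabla_\x f(\bar\x,\bar\y)/\mux$ \ and \ $\vq\leftarrow\bar\y+\nabla_\y f(\bar\x,\bar\y)/\muy$.
\FOR{$t=1,\dots,T$}
\STATE $\vh\leftarrow\nabla f\big((1-\theta)\bar\x+\theta\proj_\X(\vp),\ \proj_\Y(\vq)\big)$.
\STATE $\x\leftarrow(1-\theta)\bar\x+\theta\proj_\X\big(\vp-\frac{\alpha}{(1-\alpha)\mux}\vh_\x\big)$ \ and \ $\y\leftarrow\proj_\Y\big(\vq+\frac{\beta}{(1-\beta)\muy}\vh_\y\big)$. \label{line:explicit}
\STATE $\vp\leftarrow(1-\alpha)\vp+\alpha\big(\x-\nabla_\x f(\x,\y)/\mux\big)$ \ and \ $\bar\y\leftarrow(1-\alpha)\bar\y+\alpha\y$.
\STATE $\vq\leftarrow(1-\beta)\vq+\beta\big(\y+\nabla_\y f(\x,\y)/\muy\big)$ \ and \ $\bar\x\leftarrow(1-\beta)\bar\x+\beta\x$.
\ENDFOR
\STATE \textbf{Output:} $(\bar\x,\bar\y)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f$ be $\ell$-smooth and $\mux$-strongly-convex-$\muy$-strongly-concave. For every $\z_0\in\Z$ and every integer $T\ge0$, Algorithm~\ref{alg:main} evaluates $2T+2$ gradients and returns a point of $\Z$ with
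\[
\gap(\bar\x,\bar\y)\ \le\ 2\ell D^2\exp\left(-\frac{T}{2\sqrt{\kx\ky}}\right).
\]
In particular, for $0<\epsilon\le2\ell D^2$, the number of gradient evaluations needed to find an $\epsilon$-saddle point is at most
\[
4\sqrt{\kx\ky}\,\log\left(\frac{2\ell(D_\x^2+D_\y^2)}{\epsilon}\right)+4 .
\]
For larger $\epsilon$, two evaluations suffice.
\end{theorem}

Since $\kx+\ky\ge2$, Theorem~\ref{thm:main} contains the bound \eqref{eq:LJJ}. It also removes two logarithmic factors, and no condition number appears inside the remaining one.

\subsection{Strongly-convex-concave setting}
When $f(\x,\cdot)$ is only concave, we use the reduction of \citet{LJJ} and run the algorithm on
\[
f_\epsilon(\x,\y)=f(\x,\y)-\frac{\epsilon}{2D_\y^2}\|\y-\y_0\|^2,\qquad \y_0\in\Y .
\]
\begin{corollary}\label{cor:scc}
Let $f$ be $\ell$-smooth, $\mux$-strongly convex in $\x$ and concave in $\y$, and let $0<\epsilon\le\ell D_\y^2$. Applied to $f_\epsilon$, Algorithm~\ref{alg:main} finds an $\epsilon$-saddle point of $f$ with a number of gradient evaluations that is at most
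\[
8D_\y\sqrt{\frac{\kx\ell}{\epsilon}}\,\log\left(\frac{8\ell D^2}{\epsilon}\right)+4 .
\]
\end{corollary}

\section{Conclusions}
The accelerated rate for constrained strongly-convex-strongly-concave problems follows from a one-step contraction of a duality gap certificate. Compared with the classical argument for strongly monotone operators, the proof needs a second averaging weight and one further use of convexity. We leave open whether a similar certificate yields the sharp blockwise bounds of \citet{Podlipnova} in a single loop.

\appendix

\section{Proofs for Algorithm Components}\label{app:components}

\subsection{Proof of Lemma~\ref{lem:init}}
The tuple is a certificate by \eqref{eq:models}. Fix $\z'=(\x',\y')\in\Z$. The optimality condition for the projection gives $F(\z_0)^\top(\bar\z-\z')\le\ell(\z_0-\bar\z)^\top(\bar\z-\z')\le\ell D^2$. Dropping the quadratic terms of the models and using that $F$ is $\ell$-Lipschitz, we get
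\[
U_{\bar\z}(\y')-L_{\bar\z}(\x')\ \le\ F(\bar\z)^\top(\bar\z-\z')\ \le\ \ell D^2+\|F(\bar\z)-F(\z_0)\|\,D\ \le\ 2\ell D^2 .
\]
Maximizing over $\z'$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:refine}}
Part~I checks that the output is a certificate, Part~II bounds its width, and Part~III compares that bound with $G$.

\paragraph{Part I.} The points $\tilde\z$, $\z$ and $(\bar\x^+,\bar\y^+)$ lie in $\Z$ because $\X$ and $\Y$ are convex. Averaging preserves the Hessians of the models. By \eqref{eq:models}, concavity in $\y$ and convexity in $\x$,
\begin{align*}
L^+&\le(1-\alpha)f(\cdot,\bar\y)+\alpha f(\cdot,\y)\le f(\cdot,\bar\y^+)\quad\text{on }\X,\\
U^+&\ge(1-\beta)f(\bar\x,\cdot)+\beta f(\x,\cdot)\ge f(\bar\x^+,\cdot)\quad\text{on }\Y .
\end{align*}

\paragraph{Part II.} Let $\vg=\nabla f(\z)$ and fix $(\x',\y')\in\Z$. Drop the quadratic terms of $L_\z$ and $U_\z$. Then apply \eqref{eq:perturb} to the two problems in Line~\ref{line:predict} of Algorithm~\ref{alg:refine}: to the first with $\ve=\alpha(\vg_\x-\vh_\x)$, and to the negative of the second with $\ve=-\beta(\vg_\y-\vh_\y)$. This gives
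\begin{align*}
L^+(\x')&\ \ge\ (1-\alpha)L(\x')+\alpha f(\z)+\alpha\vg_\x^\top(\x'-\x)\\
&\ \ge\ (1-\alpha)L(\vv)+\alpha f(\z)+\alpha\vg_\x^\top(\vv-\x)-\frac{\alpha^2\|\vg_\x-\vh_\x\|^2}{2(1-\alpha)\mux},\\[4pt]
U^+(\y')&\ \le\ (1-\beta)U(\y')+\beta f(\z)+\beta\vg_\y^\top(\y'-\y)\\
&\ \le\ (1-\beta)U(\y)+\beta f(\z)+\frac{\beta^2\|\vg_\y-\vh_\y\|^2}{2(1-\beta)\muy}.
\end{align*}
By \eqref{eq:params}, we have $\alpha^2/\mux=\beta^2/\muy$, $\alpha\le\beta$ and $(1-\beta)\muy=\beta\ell$. The two fractions therefore sum to at most $\frac{\beta}{2\ell}\|\vg-\vh\|^2$, which is at most $\frac{\beta\ell}{2}\|\z-\tilde\z\|^2$ by smoothness. Subtracting and maximizing over $(\x',\y')$ yields
\begin{equation}\label{eq:width}
G^+\ \le\ (1-\beta)U(\y)-(1-\alpha)L(\vv)+\Big[(\beta-\alpha)f(\z)+\alpha\vg_\x^\top(\x-\vv)\Big]+\frac{\beta\ell}{2}\|\z-\tilde\z\|^2 .
\end{equation}

\paragraph{Part III.} Since $\theta=\alpha/\beta$, Line~\ref{line:couple} says that $\alpha(\x-\vv)=(\beta-\alpha)(\bar\x-\x)$. Hence the bracket in \eqref{eq:width} equals
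\begin{equation}\label{eq:key}
(\beta-\alpha)\big(f(\z)+\vg_\x^\top(\bar\x-\x)\big)\ \le\ (\beta-\alpha)f(\bar\x,\y)\ \le\ (\beta-\alpha)U(\y),
\end{equation}
where we used the convexity of $f(\cdot,\y)$ and then Definition~\ref{def:cert}. For the last term of \eqref{eq:width}, we have $\beta\ell=(1-\beta)\muy\le(1-\alpha)\muy$. Moreover, $\z-\tilde\z=(\theta(\vv-\tilde\vv),\,\y-\tilde\y)$ and $\theta^2\muy=\mux$. Substituting these facts into \eqref{eq:width}, and applying \eqref{eq:growth} to the two problems in Line~\ref{line:opt}, we conclude that
\begin{align*}
G^+&\ \le\ (1-\alpha)\Big(U(\y)+\frac{\muy}{2}\|\y-\tilde\y\|^2-L(\vv)+\frac{\mux}{2}\|\vv-\tilde\vv\|^2\Big)\\
&\ \le\ (1-\alpha)\big(U(\tilde\y)-L(\tilde\vv)\big)\ =\ (1-\alpha)G. \tag*{$\square$}
\end{align*}

\section{Proofs for Convex-Concave Settings}\label{app:cc}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
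We first check that each iteration of Algorithm~\ref{alg:main} carries out \textsc{Refine}. Up to additive constants, which do not affect any iterate, the models of a certificate have the form $L=\frac{\mux}{2}\|\cdot-\vp\|^2$ and $U=-\frac{\muy}{2}\|\cdot-\vq\|^2$. Thus $\tilde\vv=\proj_\X(\vp)$ and $\tilde\y=\proj_\Y(\vq)$. Completing the square shows that $\vv$ and $\y$ are the two projections in Line~\ref{line:explicit} of Algorithm~\ref{alg:main}. The centers of $L_\z$ and $U_\z$ are $\x-\nabla_\x f(\z)/\mux$ and $\y+\nabla_\y f(\z)/\muy$, and averaging quadratics with a common Hessian averages their centers. This gives the initial values and the updates of $\vp$ and $\vq$. The initialization uses two gradients, and so does each iteration.

By Lemma~\ref{lem:init} and Theorem~\ref{thm:refine}, the output satisfies
\[
\gap(\bar\x,\bar\y)\ \le\ 2\ell D^2(1-\alpha)^T\ \le\ 2\ell D^2e^{-\alpha T},
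\qquad\text{where}\quad
\alpha=\frac{\sqrt{\mux\muy}}{\ell+\muy}\ \ge\ \frac{1}{2\sqrt{\kx\ky}} .
\]
For the gradient count, take $T=\lceil2\sqrt{\kx\ky}\log(2\ell D^2/\epsilon)\rceil$ if $\epsilon\le2\ell D^2$, and $T=0$ otherwise. \qed

\subsection{Proof of Corollary~\ref{cor:scc}}
On $\Z$ we have $f-\epsilon/2\le f_\epsilon\le f$, so an $(\epsilon/2)$-saddle point of $f_\epsilon$ is an $\epsilon$-saddle point of $f$. The function $f_\epsilon$ has moduli $\mux$ and $\epsilon/D_\y^2\le\ell$, and it is $2\ell$-smooth. The geometric mean of its condition numbers is therefore $2D_\y\sqrt{\kx\ell/\epsilon}$. Theorem~\ref{thm:main}, applied with these constants and accuracy $\epsilon/2$, gives the stated bound. \qed

\end{document}
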